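# Quantum Belief Updates Cost the Square Root of the Sum, Not the Sum of the Square Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A look-ahead planner in a partially observable environment needs $l$ samples from the posterior of every observation that can follow an action. If these observations have probabilities $p_o$, quantum rejection sampling supplies the samples with about $l\sum_o p_o^{-1/2}$ calls to the circuit encoding the Bayesian network. Cunha et al. (2025) trace the sub-quadratic speed-up of their planner to this sum of square roots. We ask what the belief updates cost when they are performed together.

The answer is $l\sqrt{\sum_o 1/p_o}$. One algorithm attains this cost up to a universal constant for every $l$, by amplifying all observations at once. A second attains it with leading constant exactly one as $l$ grows. We prove a matching black-box lower bound for every choice of probabilities, and show that the costs of different nodes of the tree add. As a consequence, the amortized cost of quantum rejection sampling from $p$ to $\mu$ is exactly $\sqrt{1+\chi^2(\mu\|p)}$ calls per copy, whereas one exact copy costs $\Theta(\max_o\sqrt{\mu_o/p_o})$.

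## 1. Introduction

An agent that cannot see the state of its environment must act on a belief, which it revises after each observation. To plan, it must also anticipate these revisions. A look-ahead tree therefore contains one belief update for every observation that might occur, and the rare observations are the expensive ones to simulate.

Amplitude amplification lowers the cost of a sample conditioned on evidence of probability $p$ from $1/p$ to $\mathcal O(p^{-1/2})$ (Low et al., 2014). Cunha et al. (2025) use this routine for each belief update in the tree. Their classical and quantum costs are governed by $c_l=\sum p^{-1}$ and $q_l=\sum p^{-1/2}$, where the sums run over all observation probabilities in the tree. They point out that $q_l$ usually exceeds $\sqrt{c_l}$, so that part of the quadratic advantage is lost when the routine is used repeatedly.

However, the belief updates below a given action all use the same circuit. They differ only in which part of its output they keep. This raises a question: *can one call to the circuit serve all the sibling observations, and what is the least number of calls that the tree requires?*

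Write $c_v=\sum_o1/p_v(o)$ for the contribution of a node $v$ to $c_l$. We show that the cost of the tree is governed by

$$
r_l=\sum_v\sqrt{c_v}. \tag{1}
$$

The square root of the sum is thus available among siblings, and is not available across nodes. We prove three results.

1. The samples at a node can be drawn exactly with $\mathcal O(l\sqrt{c_v})$ expected calls. This saves up to a factor of order $\sqrt{|\Omega|}$, where $\Omega$ is the set of observations. For $l\ge\log|\Omega|$, the probabilities need not be known.
2. With known probabilities and growing $l$, the number of calls falls to $(1+o(1))\,l\sqrt{c_v}$.
3. An algorithm that makes $(1-\delta)\,l\,r_l$ calls for the whole tree succeeds with probability at most $e^{-\delta^2l/4}$.

The last two results extend to unequal numbers of samples. They then determine the amortized cost of quantum rejection sampling, constant included.

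*Paper structure.* Section 2 discusses related work, and Section 3 fixes the model. Section 4 describes the two algorithms. Section 5 states the complexity results, Section 6 evaluates them on examples, and Section 7 concludes. Proofs are in Appendices A and B.

## 2. Related work

The closest line of work concerns quantum rejection sampling. Ozols et al. (2012) determine, up to constants, the cost of preparing one resampled state. Low et al. (2014) apply amplification to Bayesian networks. Cunha et al. (2025) and Eker et al. (2026) use it for belief updates, one observation at a time. We keep the access model of Ozols et al., but ask for many outputs.

A second line concerns collecting many items. Dürr et al. (2006) search for items of different types, van Apeldoorn, Gribling and Nieuwboer (2023) find all marked items, and Arunachalam et al. (2020) study a quantum coupon collector. Hamoudi (2022) prepares many copies of a state whose weights are given by an oracle. These results determine orders of growth in terms of problem sizes, whereas ours hold for each probability vector and fix the constant. A standard technique in this area is to search repeatedly for any item that is still missing. Proposition 5.6 shows that this technique already comes within $\mathcal O(\sqrt{\log|\Omega|})$ of the optimum for our problem, and that it can lose that factor. Belovs (2019) found a similar gap for distinguishing two distributions.

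Square roots of sums are familiar from variable-time search (Ambainis, 2010), where a single answer is required. Here every sibling must produce its own output. Our first algorithm builds a Hamiltonian from the overlap of the prepared state with a known vector. Such overlaps are also used for tomography by van Apeldoorn, Cornelissen, Gilyén and Nannicini (2023).

A further line uses catalysts. Belovs and Yolcu (2023) query the oracle on a state that is afterwards restored. They characterize exactly a Las Vegas cost, which charges each call by the squared norm of the part of the state that it acts on. Converting this cost into actual calls loses a factor that grows as the error shrinks. Our second algorithm also restores the states it queries, but pays for every call in full. It uses a broad superposition of counts as a reservoir of coherence (Åberg, 2014), and suppresses errors by symmetrization (Barenco et al., 1997).

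Finally, our lower bound combines the purified random oracle of Zhandry (2019) with an exponential progress measure, as in the multiplicative adversary method (Špalek, 2008). Its sharp constant comes from a norm-preserving matrix completion of the kind studied by Davis et al. (1982).

## 3. Background

### 3.1 Belief updates in the look-ahead tree

A *node* $v$ consists of a belief and an action. It has one child belief for each observation $o$ with $p_v(o)>0$. We assume that this set of observations is known, and we call it $\Omega$ when the node is understood. The encoding circuit of the node is a unitary with

$$
\mathcal B_v|0\rangle=\sum_o\sqrt{p_v(o)}\,|o\rangle|\psi_{v,o}\rangle. \tag{2}
$$

The unit vector $|\psi_{v,o}\rangle$ holds the other variables of the network, including the next state. A *sample* for $(v,o)$ is the result of measuring this vector in the computational basis.

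For a single node we write $\mathcal B$, $p_o$, $c=\sum_o1/p_o$ and $e_o=|o\rangle|\psi_o\rangle$. A network with $N$ binary variables and maximum in-degree $M$ has an encoding circuit of $\mathcal O(N2^M)$ gates (Low et al., 2014).

### 3.2 Query model

A *query* is one application of $\mathcal B_v$ or $\mathcal B_v^\dagger$, possibly controlled. Other operations are free unless we count them explicitly. The lower bound also allows the node and the direction to be chosen in superposition.

Given quotas $k_{v,o}$, an algorithm must return $k_{v,o}$ samples for each pair $(v,o)$, all independent. It has *error* $\epsilon$ if its output is within total variation distance $\epsilon$ of this law, for all unitaries of any dimension that satisfy (2) with the given probabilities. Define

$$
\rho(k)=\sum_v\Big(\sum_o\frac{k_{v,o}^2}{p_v(o)}\Big)^{1/2}. \tag{3}
$$

The planner sets every quota to $l$, which gives $\rho(k)=l\,r_l$. We write $Q_\epsilon(l)$ for the least worst-case number of queries in this case. When the planner builds $\mathcal B_v$ from an estimated belief, our upper bounds apply node by node to the resulting probabilities.

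### 3.3 Quantum subroutines

We use two published results.

**Exact amplification** (Brassard et al., 2002, Section 2.1). Let $\Pi$ be a known projector. Suppose that a circuit $U$ satisfies $\Pi U|0\rangle=a|g\rangle$, with $|g\rangle$ a unit vector and $a>0$ known. Then $\mathcal O(1/a)$ uses of $U$ and $U^\dagger$ prepare $|g\rangle$ exactly, with clean ancillas.

**Hamiltonian simulation** (Low and Chuang, 2019; Gilyén et al., 2019, Theorem 58 and Corollary 60). The *block* of a circuit is the operator obtained by starting its ancillas in $|0\rangle$ and projecting them back onto $|0\rangle$. Suppose that $U$ has a Hermitian block $Y$. Then $\mathcal O(t+\log(1/\eta))$ controlled uses of $U$ and $U^\dagger$ give a circuit whose block is within $\eta$ of $e^{-itY}$. By construction, this block is a polynomial in $Y$. The number of extra gates per use is linear in the number of ancillas.

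## 4. Simultaneous belief updates

This section describes two algorithms for a single node. They are analyzed in Appendix A.

### 4.1 Amplifying all observations at once

Give each observation its own storage slot. After applying $\mathcal B$, swap the sample into the slot named by the observation register, and then project that register onto a unit vector $\sum_o\gamma_o|o\rangle$. One query now couples the empty and full states of every slot $o$, with strength $\gamma_o\sqrt{p_o}$. The couplings commute because they act on different slots. The only constraint is $\sum_o\gamma_o^2=1$, so the amplification times combine in the Euclidean norm.

**Lemma 4.1.** *For any $\tau\in[0,\infty)^\Omega$, a circuit with $\mathcal O(1+\|\tau\|_2)$ queries returns a random set $E\subseteq\{o:\tau_o>0\}$ and the exact state $\bigotimes_{o\in E}|\psi_o\rangle$, where*

$$
\Pr[o\in E]\ge\sin^2(\tau_o\sqrt{p_o})-\tfrac1{20}.
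$$

*The circuit does not depend on $p$. It uses $\mathcal O(N|\Omega|)$ additional gates per query, where $N$ is the number of qubits on which $\mathcal B$ acts.*

The *simultaneous update* keeps a guess $G_o$ for each $1/p_o$. In the spirit of Boyer et al. (1998), it adjusts the guesses as it runs. It repeats the following round until every observation has $l$ samples.

1. Draw each $\tau_o$ uniformly from $[0,\sqrt{G_o}]$, and run Lemma 4.1.
2. For $o\in E$, measure and record the sample, and halve $G_o$. For $o\notin E$, multiply $G_o$ by $9/8$.
3. Set $G_o=0$ for each observation that has $l$ samples.

Only classical information is kept between rounds.

### 4.2 Feeding samples back into the circuit

Ordinary amplification gains success probability fastest halfway through its rotation, and slowly at both ends. Our second algorithm stays at the fastest point by feeding earlier samples back into the circuit.

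Let $\psi=\mathcal B|0\rangle$ and $\chi=\sum_o\gamma_oe_o$, and put $\zeta=\mathcal B^\dagger\chi$. The algorithm interleaves the two transformations

$$
\mathcal B\,(|0\rangle+\zeta)=\psi+\chi,\qquad \mathcal B^\dagger(\psi-\chi)=|0\rangle-\zeta. \tag{4}
$$

It assembles each input from a stock of stored states and returns each output to the stock. The first transformation produces $e_o$ with weight $(\sqrt{p_o}+\gamma_o)^2$, and the second consumes it with weight $(\sqrt{p_o}-\gamma_o)^2$. The component of $\zeta$ orthogonal to $|0\rangle$ is consumed and produced with equal weights. After normalization, the net gain is $\gamma_o\sqrt{p_o}$ copies of $e_o$ per query.

Choosing $\gamma_o=(c\,p_o)^{-1/2}$ gives every observation the rate $1/\sqrt c$. It remains to keep the superpositions in (4) coherent while the stock changes, which is the subject of Appendix A.3.

## 5. Complexity analysis

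### 5.1 Cost of the look-ahead tree

We first state the costs of the two algorithms.

**Theorem 5.1.** *The simultaneous update returns $l$ exact, independent samples for every observation. Its expected number of queries is*

- *$\mathcal O(l\sqrt c)$ if each initial $G_o$ is within a factor of two of $1/p_o$;*
- *$\mathcal O((l+\log|\Omega|)\sqrt c)$ if each initial $G_o$ equals one.*

*The constants are universal.*

Each query takes $\mathcal O(N(2^M+|\Omega|))$ gates in total. The saving in queries is therefore also a saving in gates when $|\Omega|=\mathcal O(2^M)$.

**Theorem 5.2.** *Fix known probabilities $p$ and a nonzero vector $\kappa\in[0,\infty)^\Omega$. One can prepare $\lceil l\kappa_o\rceil$ copies of every $e_o$, jointly within trace distance $\mathcal O(l^{-1/8})$, with*

$$
l\Big(\sum_o\frac{\kappa_o^2}{p_o}\Big)^{1/2}+\mathcal O(l^{3/4})
$$

*queries. The constants in the two $\mathcal O$ terms depend only on $p$ and $\kappa$.*

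The next theorem shows that the leading term cannot be lowered, and that nothing is gained by treating several nodes together.

**Theorem 5.3.** *Fix any observation probabilities, and let $p_{\min}$ be the smallest. If an algorithm meets the quotas $k$ with $T$ queries and error $\epsilon$, then*

$$
T\ge(1-\epsilon)\rho(k).
$$

*If $T\le(1-\delta)\rho(k)$ with $0<\delta<1$, then also*

$$
1-\epsilon\le\exp\big(-\tfrac14\delta^2\rho(k)\sqrt{p_{\min}}\big).
$$

When every quota is $l$, the last bound is at most $e^{-\delta^2l/4}$. The hard instances are the transition circuits of POMDPs with the prescribed tree of observation probabilities. Together, the three theorems answer the question of Section 1.

**Corollary 5.4.** *There is a universal constant $C$ such that, for every tree and every $l\ge1$,*

$$
\tfrac23\,l\,r_l\le Q_{1/3}(l)\le C\,l\,r_l.
$$

*For every fixed tree and every fixed $\epsilon\in(0,1)$,*

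$$
\lim_{l\to\infty}\frac{Q_\epsilon(l)}{l}=\sum_v\sqrt{c_v}.
$$

### 5.2 Amortized rejection sampling

Unequal quotas let us change the observation distribution, and this can be done coherently.

**Corollary 5.5.** *Fix $\epsilon\in(0,1)$ and known distributions $p,\mu^{(1)},\dots,\mu^{(m)}$ on $\Omega$. Consider preparing $l$ copies of each state $\sum_o(\mu^{(j)}_o)^{1/2}e_o$, jointly within trace distance $\epsilon$. As $l\to\infty$, the least number of queries is*

$$
(1+o(1))\,l\,\Big(\sum_o\frac{(\mu^{(1)}_o+\dots+\mu^{(m)}_o)^2}{p_o}\Big)^{1/2}.
$$

For one target $\mu$, the cost per copy is $\sqrt{1+\chi^2(\mu\|p)}$. One exact copy costs $\Theta(\max_o\sqrt{\mu_o/p_o})$ (Ozols et al., 2012), which can be larger by an unbounded factor.

For one evidence event of small probability $p$, the cost per sample is $p^{-1/2}$. Grover's rotation, which is optimal for a single search (Zalka, 1999), takes about $\frac\pi2p^{-1/2}$ queries. With the best early stopping it takes about $1.38\,p^{-1/2}$ on average (Boyer et al., 1998).

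The corollary also covers overlapping evidence $E_1,\dots,E_m$ in a Bayesian network. Let the observation record which events occur, and take $\mu^{(j)}=p(\cdot\mid E_j)$. The amortized cost of one sample from each of the $m$ posteriors is then

$$
\Big(\sum_{i,j}\frac{p(E_i\cap E_j)}{p(E_i)\,p(E_j)}\Big)^{1/2}.
$$

### 5.3 Comparison with simpler strategies

A classical sampler can also share work among siblings, by filing each sample under the observation that it produced. By the law of large numbers, this takes $(1+o(1))\,l/p_{\min}$ calls. Since $c=\sum_op_o/p_o^2\le p_{\min}^{-2}$, the quantum rate $\sqrt c$ is strictly better unless $p$ is uniform.

An intermediate option is to *amplify and measure*. At each stage, such a strategy chooses a set $E$ of observations, pays $p(E)^{-1/2}$, and receives one sample conditioned on $o\in E$.

**Proposition 5.6.** *Order the probabilities as $p_1\le\dots\le p_n$, and let $h=\sum_k(p_1+\dots+p_k)^{-1/2}$. The least expected cost of collecting $l$ samples per observation by amplifying and measuring lies between $lh/2$ and $lh$. Moreover, $h\le\sqrt{2(1+\ln n)\,c}$, and $h\sim\sqrt{2c\ln n}$ when $p_k$ is proportional to $k$.*

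## 6. Worked examples

Table 1 evaluates the four costs, divided by $l$, at individual nodes. The first three rows use the sensor models of the tiger and robot problems in Cunha et al. (2025). The entries are values of the formulas, and no simulation is involved. The column for separate quantum updates omits the constant factor of amplitude amplification. The last column is the exact asymptotic count.

| Node | Classical, separate: $c$ | Classical, shared: $1/p_{\min}$ | Quantum, separate: $\sum_o p_o^{-1/2}$ | Optimal: $\sqrt c$ |
|---|---|---|---|---|
| Tiger, first listen: $(0.5,0.5)$ | 4 | 2 | 2.83 | 2 |
| Tiger, second listen: $(0.745,0.255)$ | 5.26 | 3.92 | 3.14 | 2.29 |
| Robot, known room: $(0.9,0.1)$ | 11.11 | 10 | 4.22 | 3.33 |
| $n$ equally likely observations | $n^2$ | $n$ | $n^{3/2}$ | $n$ |
| One normal reading and 100 alarms of probability $10^{-6}$ | $\approx10^8$ | $10^6$ | $\approx10^5$ | $\approx10^4$ |

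*Table 1. Cost of one sample from every child belief of a node.*

The fourth row shows that separate quantum updates can be slower than a classical sampler that keeps its rejected samples. At such nodes, Theorem 5.3 rules out any asymptotic quantum advantage. The last row shows a favourable case, in which there are many observations of very small probability.

## 7. Conclusion

The belief updates below one action cost $\sqrt{\sum_o1/p_o}$ queries per round of samples, and the costs of different nodes add. The loss from summing square roots can therefore be removed among siblings, but not between nodes. The same analysis gives the exact amortized cost of quantum rejection sampling.

The lower bound treats the encoding circuit as a black box, so it does not exclude faster inference from explicit tables. It also concerns the samples that this planner requests, and does not bound other ways of choosing an action.

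The algorithm with constant one needs known probabilities and a quantum memory that grows with $l$. It would be interesting to know the best constant when only a few samples can be stored coherently. It is also open whether $\mathcal O(\sqrt c)$ queries suffice for $l=1$ when the probabilities are unknown.

## Appendix A. Simultaneous belief updates

### A.1 Proof of Lemma 4.1

Assume $\tau\ne0$, and let $\gamma=\tau/\|\tau\|_2$. Let $\Gamma$ be a query-free unitary with $\Gamma|0\rangle=\sum_o\gamma_o|o\rangle$. Slot $o$ consists of a flag qubit and a sample register. Its empty state is $|\bot\rangle=|0\rangle|0\rangle$, and its full state is $|f_o\rangle=|1\rangle|\psi_o\rangle$.

The ancillas are an observation register, a flag and a sample register. Define a circuit $U$ by the following steps.

1. Apply $\mathcal B$ to the ancillas and flip their flag.
2. Controlled on the observation being $o$, swap the ancilla flag and sample with slot $o$.
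3. Apply $\Gamma^\dagger$ to the observation register.

This takes one query and $\mathcal O(N|\Omega|)$ other gates. The ancillas can return to zero only if the selected slot was empty. Hence the block of $U$ is $\sum_o\gamma_o\sqrt{p_o}\,|f_o\rangle\langle\bot|$, where each term acts on its own slot.

With one more ancilla, prepared in and projected onto $|+\rangle$, we select between $U$ and $U^\dagger$. The resulting block is

$$
Y=\tfrac12\sum_o\gamma_o\sqrt{p_o}\,X_o,\qquad X_o=|f_o\rangle\langle\bot|+|\bot\rangle\langle f_o|.
$$

The $X_o$ commute, so for $t=2\|\tau\|_2$,

$$
e^{-itY}\bigotimes_o|\bot\rangle=\bigotimes_o\Big(\cos(\tau_o\sqrt{p_o})\,|\bot\rangle-i\sin(\tau_o\sqrt{p_o})\,|f_o\rangle\Big).
$$

Simulate this evolution with $\eta=1/40$, and measure the ancillas and the flags. If some ancilla is nonzero, return $E=\emptyset$. Otherwise let $E$ be the set of flagged slots. The probability that $o\in E$ is at least $\sin^2(\tau_o\sqrt{p_o})-2\eta$.

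The simulated block is a polynomial in $Y$. It therefore preserves $\bigotimes_o\operatorname{span}\{|\bot\rangle,|f_o\rangle\}$ and does not act on slots with $\tau_o=0$. Each flagged slot thus holds exactly $|\psi_o\rangle$. ∎

### A.2 Proof of Theorem 5.1

The samples are exact and independent by Lemma 4.1, since their values never affect later rounds. Let $G_{o,t}$ be the guess after $t$ rounds, with all guesses zero after termination. If the next round is run, it costs $\mathcal O(1+(\sum_oG_{o,t})^{1/2})$ queries.

Suppose that $G_{o,t}\ge25/p_o$, and put $\theta=\sqrt{p_oG_{o,t}}\ge5$. Conditionally on the past, $o$ receives a sample with probability at least

$$
\frac12-\frac{\sin2\theta}{4\theta}-\frac1{20}\ge\frac25.
$$

In expectation, its guess is then multiplied by at most $\frac25\cdot\frac12+\frac35\cdot\frac98=\frac78$. A smaller guess is multiplied by at most $9/8$. In both cases,

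$$
\mathbb E[G_{o,t+1}\mid\text{past}]\le\frac78G_{o,t}+\frac{25}{4p_o}.
$$

By induction, $\mathbb EG_{o,t}\le50/p_o$ for all $t$. Jensen's inequality shows that each round costs $\mathcal O(\sqrt c)$ in expectation.

An unfinished observation has had fewer than $l$ successes, so $G_{o,t}\ge G_{o,0}(9/8)^t(4/9)^l$. Let $t_1$ be the first time at which this lower bound reaches $25/p_o$ for every $o$. From then on, each guess is either zero or at least $25/p_o$. Consequently,

$$
\mathbb EG_{o,t}\le(7/8)^{t-t_1}\,50/p_o\qquad(t\ge t_1).
$$

A round run after $t_1$ has $\sum_oG_{o,t}\ge25$, which absorbs the additive constant in its cost. These rounds therefore cost $\mathcal O(\sqrt c)$ in total.

If the initial guesses are within a factor of two, then $t_1=\mathcal O(l)$, and the first bound follows.

If the initial guesses equal one, then $t_1\le\log_{9/8}c+\mathcal O(l)$, because $1/p_o\le c$. Let $t_0=\lfloor\log_{9/8}(c/|\Omega|)\rfloor$. Since $G_{o,t}\le(9/8)^t$, the costs before $t_0$ are bounded by a geometric series with sum $\mathcal O(\sqrt c)$. There are $\mathcal O(l+\log|\Omega|)$ rounds between $t_0$ and $t_1$, which gives the second bound. ∎

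### A.3 Proof of Theorem 5.2

All constants in this proof may depend on $p$ and $\kappa$. Put

$$
\rho=\Big(\sum_o\frac{\kappa_o^2}{p_o}\Big)^{1/2},\qquad\gamma_o=\frac{\kappa_o}{\rho\sqrt{p_o}},\qquad\chi=\sum_o\gamma_oe_o,\qquad z=\sum_o\gamma_o\sqrt{p_o}.
$$

Then $\chi$ is a unit vector and $0<z\le1$. If $z=1$, then $\kappa_o=\rho p_o$. In that case it suffices, by Chebyshev's inequality, to run $\mathcal B$ independently $\lceil l\rho+l^{3/4}\rceil$ times and measure the observations.

Now assume $z<1$, and put $s=\sqrt{1-z^2}$. Introduce two new indices, $0$ and $*$. Write $e_0=|0\rangle$, and define the unit vector $e_*\perp e_0$ by $\mathcal B^\dagger\chi=ze_0+se_*$. After normalization, (4) reads

$$
\mathcal B\,\frac{(1+z)e_0+se_*}{\sqrt{2(1+z)}}=\sum_o\frac{\sqrt{p_o}+\gamma_o}{\sqrt{2(1+z)}}\,e_o, \tag{5}
$$

$$
\mathcal B^\dagger\sum_o\frac{\sqrt{p_o}-\gamma_o}{\sqrt{2(1-z)}}\,e_o=\frac{(1-z)e_0-se_*}{\sqrt{2(1-z)}}. \tag{6}
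$$

Both identities have the form $U\sum_i\alpha_ie_i=\sum_j\beta_je_j$, with $\alpha$ and $\beta$ real unit vectors. On each side the vectors are orthonormal, and the index can be read without a query. On one side we read the observation, and on the other we test whether the register is zero.

**The stock.** For each $i\in I=\Omega\cup\{*\}$, keep a counter and a sufficiently long row of slots. For $n\in\mathbb N^I$, let $|n\rangle$ be the state in which counter $i$ equals $n_i$, the first $n_i$ slots of row $i$ hold $e_i$, and all other slots hold $|0\rangle$. These states are orthonormal. Let $\delta_i$ be the coordinate vectors of $\mathbb R^I$, and set $\delta_0=0$.

Fix a smooth real function $f$, supported in $[1,2]^I$, with $\int f^2=1$. Set $L=l^{3/4}$ and define

$$
\Psi_x=L^{-|I|/2}\sum_nf\Big(\frac{n-x}{L}\Big)|n\rangle.
$$

We use only points $x\in\mathbb R^I$ whose coordinates are at least $-L/2$. Every count in the support is then at least $L/2$. A Riemann sum estimate gives $\|\Psi_x\|=1+\mathcal O(1/L)$, uniformly in $x$.

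Exact amplification prepares each $e_o$ with $\mathcal O(1)$ queries. To prepare $\chi$, prepare $\sum_o\gamma_o|o\rangle$, run the preparation of $e_o$ under its control, and erase the control using the observation register of $e_o$. Exact amplification of the nonzero part of $\mathcal B^\dagger\chi$ then prepares $e_*$.

We can therefore prepare $\Psi_0/\|\Psi_0\|$ exactly with $\mathcal O(L)$ queries. We first prepare the counters, and then fill slot $j\le2L$ of row $i$ under the control $n_i\ge j$.

**One move.** For either side of (5) or (6), define a query-free unitary $F$ as follows. It coherently writes the index $i$ of the work register into a blank index register. If $i\ne0$, it then increments counter $i$ and swaps the work register with the slot to which that counter points. Thus

$$
F\big(|n\rangle\otimes e_i\otimes|\text{blank}\rangle\big)=|n+\delta_i\rangle\otimes|0\rangle\otimes|i\rangle.
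$$

A *forward move* uses (5), and a *backward move* uses (6). Each consists of three steps and makes one query.

1. Prepare the index register in $\sum_i\alpha_i|i\rangle$, and apply $F^\dagger$ for the input side.
2. Apply $U$ to the work register, and then apply $F$ for the output side.
3. Test that the index register is in $\sum_j\beta_j|j\rangle$. Test that the occupied slots of row $*$ lie in the symmetric subspace. Abort if either test fails.

Let $K$ be the linear map applied when both tests pass. It is a contraction. Define the drift of the move by $d=\sum_j\beta_j^2\delta_j-\sum_i\alpha_i^2\delta_i$.

**Lemma A.1.** *For either move, $\|K\Psi_x-\Psi_{x+d}\|=\mathcal O(L^{-3/2})$, uniformly in $x$.*

*Proof.* Write $Ue_i=\sum_jU_{ji}e_j+\eta_i$, where $\eta_i$ is orthogonal to the vectors $e_j$ of the output side. The identity defining the move gives $\sum_i\alpha_i\eta_i=0$.

In a forward move all $\eta_i$ vanish, since $\mathcal Be_0$ and $\mathcal Be_*=(\chi-z\mathcal Be_0)/s$ lie in the span of the $e_o$. In a backward move $\eta_i\perp e_0$, so $F$ places $\eta_i$ in row $*$.

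Let $|m;\eta\rangle$ denote the stock $|m\rangle$ with $\eta$ appended to row $*$, and let $\mathrm{Sym}$ be the projector of the symmetry test. Then

$$
K|n\rangle=\sum_{i,j}\beta_jU_{ji}\alpha_i\,|n-\delta_i+\delta_j\rangle+\beta_*\,\mathrm{Sym}\sum_i\alpha_i\,|n-\delta_i;\eta_i\rangle, \tag{7}
$$

where the second term occurs only in backward moves.

Consider the first term. We have $\sum_iU_{ji}\alpha_i=\beta_j$ and, by unitarity, $\sum_j\beta_jU_{ji}=\alpha_i$. Hence

$$
\sum_{i,j}\beta_jU_{ji}\alpha_i=1,\qquad\sum_{i,j}\beta_jU_{ji}\alpha_i\,(\delta_j-\delta_i)=d.
$$

Taylor expansion around $(n-x-d)/L$ now gives

$$
\sum_{i,j}\beta_jU_{ji}\alpha_i\,f\Big(\frac{n+\delta_i-\delta_j-x}{L}\Big)=f\Big(\frac{n-x-d}{L}\Big)+\mathcal O(L^{-2}).
$$

The error vanishes outside a set of $\mathcal O(L^{|I|})$ values of $n$. The first term of (7) therefore maps $\Psi_x$ to within $\mathcal O(L^{-2})$ of $\Psi_{x+d}$.

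The second term maps $\Psi_x$ to $\beta_*L^{-|I|/2}\sum_m\mathrm{Sym}\,|m;\eta(m)\rangle$, where

$$
\eta(m)=\sum_i\alpha_i\,f\Big(\frac{m+\delta_i-x}{L}\Big)\eta_i.
$$

Since $\sum_i\alpha_i\eta_i=0$, we have $\|\eta(m)\|=\mathcal O(1/L)$. Only $\mathcal O(L^{|I|})$ values of $m$ contribute, and their contributions are orthogonal.

Finally, $\eta(m)\perp e_*$. Symmetrizing $e_*^{\otimes m_*}\otimes\eta(m)$ therefore averages $m_*+1$ orthogonal vectors, which divides the norm by $\sqrt{m_*+1}\ge\sqrt{L/2}$. The second term has norm $\mathcal O(L^{-3/2})$. ∎

**The schedule.** Let $d^+$ and $d^-$ be the forward and backward drifts, and put $\bar d=\frac{1+z}2d^++\frac{1-z}2d^-$. By (5) and (6),

$$
\bar d_o=\frac{(\sqrt{p_o}+\gamma_o)^2-(\sqrt{p_o}-\gamma_o)^2}{4}=\frac{\kappa_o}{\rho},\qquad\bar d_*=\frac{-s^2+s^2}{4}=0.
$$

Make $T=\lceil l\rho\rceil$ moves, arranged so that $\lceil t(1+z)/2\rceil$ of the first $t$ are forward. The accumulated drift is $x_t=t\bar d+\mathcal O(1)$. For large $l$, its coordinates stay above $-L/2$.

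Each $K$ is a contraction, so the errors of Lemma A.1 add. The branch in which all tests pass is within $\mathcal O(TL^{-3/2})=\mathcal O(l^{-1/8})$ of the unit vector $\Psi_{x_T}/\|\Psi_{x_T}\|$.

Throughout the support of this vector, $n_o\ge l\kappa_o+L-\mathcal O(1)$. The first $\lceil l\kappa_o\rceil$ slots of each row $o$ therefore hold the required product state. The total number of queries is $T+\mathcal O(L)$. ∎

## Appendix B. Complexity analysis

### B.1 Proof of Theorem 5.3

We assign a nonnegative price to each hidden state, so that the required output is worth $\rho=\rho(k)$. We then construct circuits for which one query yields at most one unit of value. Nodes whose quotas all vanish can be given fixed circuits and ignored.

**Prices.** Fix a node $v$ with $n$ observations, and let $\rho_v$ be its term in (3). Put

$$
a_o=\sqrt{p_v(o)},\qquad w_{v,o}=\frac{k_{v,o}}{p_v(o)\,\rho_v},\qquad A=\operatorname{diag}(w_{v,o}).
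$$

Then $\|a\|=\|Aa\|=1$ and $\sum_ow_{v,o}k_{v,o}=\rho_v$.

Let $b=(I+A)a$, and let $R=2bb^\top/\|b\|^2-I$ be the reflection about $b$. Since $\|b\|^2=2a^\top(I+A)a$,

$$
A-R=(I+A)-\frac{(I+A)aa^\top(I+A)}{a^\top(I+A)a}.
$$

This matrix annihilates $a$, and it is positive semidefinite by the Cauchy–Schwarz inequality. Choose an orthogonal matrix $O$, with first column $a$, such that $A'=O^\top(A-R)O$ is diagonal. Define

$$
V_v=\begin{pmatrix}0&O^\top\\O&0\end{pmatrix},\qquad D_v=\begin{pmatrix}A'&0\\0&A\end{pmatrix}.
$$

Call the $2n$ coordinates *modes*. The first is mode $0$, which all nodes share. The others belong to $v$ alone, and the last $n$ are the modes $(v,o)$. The price $w_i$ of mode $i$ is the corresponding diagonal entry of $D_v$.

We have $w_0=0$. Also $\|A\|\le p_{\min}^{-1/2}$ and $\|A'\|\le\|A\|+1$, so all prices lie in $[0,\bar w]$ with $\bar w=2p_{\min}^{-1/2}$.

The lower left block of $[D_v,V_v]$ is $AO-OA'=RO$, which is orthogonal. Thus $\|[D_v,V_v]\|=1$. For $\lambda>0$, put $V_{v,\lambda}=e^{\lambda D_v}V_ve^{-\lambda D_v}$. Its derivative in $\lambda$ is $e^{\lambda D_v}[D_v,V_v]e^{-\lambda D_v}$, so

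$$
\|V_{v,\lambda}\|\le1+\lambda e^{\lambda\bar w}. \tag{8}
$$

**The hard circuits.** Let $X$ be a large integer. For each mode $i\ne0$, draw an independent uniform function $g_i:[X]\to[X]$. Choose distinct computational basis states $|i,x,y\rangle$, all different from $|0\rangle$, whose observation register holds $o$ when $i=(v,o)$. Set

$$
|h_0\rangle=|0\rangle,\qquad|h_i\rangle=X^{-1/2}\sum_x|i,x,g_i(x)\rangle,\qquad\mathcal B_v=I+\sum_{i,j}(V_v-I)_{ij}|h_i\rangle\langle h_j|.
$$

The last sum runs over the modes of $v$. This operator is unitary, equals its inverse, and satisfies (2).

These circuits describe a POMDP. Identify each node with its history of actions and observations, and take an initial state together with the states $(v,o,x,y)$. A state and an action determine the next node $v'$. The environment then draws $o'\sim p_{v'}$ and a uniform $x'$, moves to $(v',o',x',g_{v',o'}(x'))$, and displays $o'$. A call to its transition circuit, on any superposition of states and actions, is one query.

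**Purification.** Defer the measurements of the algorithm. Store each value $g_i(x)$ in a quantum cell, initially in the state $|u\rangle=X^{-1/2}\sum_y|y\rangle$. Let $\Pi_{i,x}$ project that cell onto $|u\rangle$, and put

$$
\hat n_i=\sum_x(I-\Pi_{i,x}),\qquad W=\sum_{i\neq0}w_i\hat n_i,\qquad Z=e^{\lambda W}.
$$

The maps $J_i=\sum_g|h_i\rangle\otimes|g\rangle\langle g|$ are isometries with orthogonal ranges. A query to $v$ acts as

$$
\mathbf B_v=I+\sum_{i,j}(V_v-I)_{ij}J_iJ_j^\dagger.
$$

Each $J_i$ is a sum of terms that act on at most one cell. A query therefore changes the total count $\sum_i\hat n_i$ by at most two, and this count never exceeds $2T$. Below, $o(1)$ refers to $X\to\infty$ with $T$, $\lambda$, $p$ and $k$ fixed.

**Lemma B.1.** *The final state $\xi$ satisfies $\|Z\xi\|\le(1+\lambda e^{\lambda\bar w})^T+o(1)$.*

*Proof.* For $i\ne0$, write $J_i=X^{-1/2}\sum_x|i,x\rangle\otimes C_{i,x}$. Here $C=\sum_y|y\rangle\otimes|y\rangle\langle y|$ is the isometry that copies a cell. Decompose it as

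$$
C=(I-\Pi)C\Pi+C(I-\Pi)+\Pi C\Pi.
$$

The first term raises $\hat n_i$ by exactly one. The third has norm $X^{-1/2}$.

Let $P$ project onto total count at most $2T+2$. On a unit vector $\phi$ in the range of $P$, the last two terms contribute to $J_i\phi$ a vector of norm at most

$$
\Big(\frac1X\sum_x\|(I-\Pi_{i,x})\phi\|^2\Big)^{1/2}+X^{-1/2}\le\frac{\sqrt{2T+2}+1}{\sqrt X}.
$$

On counts at most $2T+3$, the operator $Z$ is bounded independently of $X$. It follows that

$$
ZJ_iP=e^{\lambda w_i}J_iZP+o(1)
$$

in operator norm. For $i=0$ this holds exactly.

Using this relation and its adjoint, we obtain $ZJ_iJ_j^\dagger=e^{\lambda(w_i-w_j)}J_iJ_j^\dagger Z+o(1)$ on states of total count at most $2T$. On such states,

$$
Z\mathbf B_v=\Big(I+\sum_{i,j}(V_{v,\lambda}-I)_{ij}J_iJ_j^\dagger\Big)Z+o(1).
$$

The operator in parentheses acts as $V_{v,\lambda}\otimes I$ on the sum of the ranges of the $J_i$, and as the identity elsewhere. By (8), its norm is at most $1+\lambda e^{\lambda\bar w}$.

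A controlled query is a direct sum of the operators $\mathbf B_v$ and the identity, so it obeys the same bound. All other operations commute with $Z$, and $Z$ fixes the initial state. ∎

**The output.** Call an output *valid* if, for each $(v,o)$, it lists $k_{v,o}$ pairs $(x,g_{v,o}(x))$ with distinct $x$. Independent samples are valid with probability $1-o(1)$. The projector $P_{\rm val}$ onto valid outputs therefore satisfies $\|P_{\rm val}\xi\|^2\ge1-\epsilon-o(1)$.

Let $\Lambda$ project onto $W<\rho$. Fix an output that names the required number of distinct cells for each $(v,o)$, and let $m=\sum_{v,o}k_{v,o}$. If all the named cells are orthogonal to $|u\rangle$, then $W\ge\sum_{v,o}w_{v,o}k_{v,o}=\rho$, because no price is negative. Hence

$$
\Lambda\le I-\prod_{\text{named }(i,x)}(I-\Pi_{i,x}).
$$

When the named cells hold their claimed values, the right side has expectation $1-(1-1/X)^m\le m/X$. Both $P_{\rm val}$ and $\Lambda$ preserve the output register, so $\|P_{\rm val}\Lambda\|^2\le m/X$. It follows that $\|(I-\Lambda)\xi\|^2\ge1-\epsilon-o(1)$.

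Since $W\ge0$, Lemma B.1 and the limit $X\to\infty$ give

$$
1+(1-\epsilon)(e^{2\lambda\rho}-1)\le(1+\lambda e^{\lambda\bar w})^{2T}\qquad\text{for all }\lambda>0. \tag{9}
$$

Comparing first-order terms as $\lambda\to0$ gives $(1-\epsilon)\rho\le T$.

For the second claim, take $\lambda=\delta/(2\bar w)$ and use $(1-\delta)e^{\delta/2}\le1-\delta/2$. The right side of (9) is then at most $e^{2\lambda\rho(1-\delta/2)}$, and the left side is at least $(1-\epsilon)e^{2\lambda\rho}$. Thus

$$
1-\epsilon\le e^{-\lambda\rho\delta}=\exp\big(-\tfrac14\delta^2\rho\sqrt{p_{\min}}\big).\qquad∎
$$

### B.2 Proofs of the corollaries

*Proof of Corollary 5.4.* Run Theorem 5.1 at every node with $G_o=1/p_v(o)$, and stop when the total cost reaches three times its expected bound. By Markov's inequality the error is at most $1/3$. The matching lower bound is the first part of Theorem 5.3.

For the limit, apply Theorem 5.2 at each node with all $\kappa_o=1$. This gives $\limsup Q_\epsilon(l)/l\le r_l$. For each $\delta\in(0,1)$, the second part of Theorem 5.3 excludes $Q_\epsilon(l)\le(1-\delta)\,l\,r_l$ once $l$ is large. ∎

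*Proof of Corollary 5.5.* Put $\kappa=\sum_j\mu^{(j)}$. Use Theorem 5.2 to prepare $\lceil(l+l^{3/4})\kappa_o\rceil$ copies of each $e_o$. Without queries, prepare the superposition of observation strings

$$
\bigotimes_j\Big(\sum_o(\mu^{(j)}_o)^{1/2}|o\rangle\Big)^{\otimes l}.
$$

By Chebyshev's inequality, all but $o(1)$ of its weight lies on strings in which each $o$ occurs between $(l-l^{3/4})\kappa_o$ and $(l+l^{3/4})\kappa_o$ times. Controlled on such a string, move the stored copies, in order, to the matching output positions.

Only the last $\mathcal O(l^{3/4})$ slots of each row can remain occupied. Empty them with controlled inverses of the exact preparations of the $e_o$, at a cost of $\mathcal O(l^{3/4})$ queries. Then erase the string using the observation registers of the outputs. No garbage remains, and the result is within $o(1)$ of the target.

Conversely, measuring the target gives at least $\lfloor(l-l^{3/4})\kappa_o\rfloor$ independent samples for each $o$, except with probability $o(1)$. A preparation algorithm therefore meets these quotas with error $\epsilon+o(1)$. The second part of Theorem 5.3 gives the lower bound. ∎

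### B.3 Proof of Proposition 5.6

Write $P_k=p_1+\dots+p_k$. For the upper bound, always let $E$ be the set of unfinished observations. When $j$ samples are missing, at least $\lceil j/l\rceil$ observations are unfinished, so the stage costs at most $P_{\lceil j/l\rceil}^{-1/2}$. Summing over $j$ gives $lh$.

For the lower bound, give a sample of observation $k$ the value $1/(2\sqrt{P_k})$. For a set $E$, put $P_k^E=\sum_{j\in E,\,j\le k}p_j\le P_k$. Then

$$
\sum_{k\in E}\frac{p_k}{2\sqrt{P_k}}\le\sum_{k\in E}\Big(\sqrt{P_k^E}-\sqrt{P_k^E-p_k}\Big)=\sqrt{p(E)}.
$$

The expected value gained in a stage is thus at most its cost $p(E)^{-1/2}$. The required samples have total value $lh/2$, which proves the lower bound.

We next use Hardy's inequality with exponent $-1$, whose short proof we recall. Cauchy–Schwarz gives $(k(k+1)/2)^2\le P_k\sum_{j\le k}j^2/p_j$. Also $4/(k(k+1)^2)\le2k^{-2}-2(k+1)^{-2}$. Therefore

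$$
\sum_k\frac{k}{P_k}\le\sum_j\frac{j^2}{p_j}\sum_{k\ge j}\frac{4}{k(k+1)^2}\le2c.
$$

A second application of Cauchy–Schwarz gives $h^2\le(\sum_k1/k)(\sum_kk/P_k)\le2(1+\ln n)\,c$.

Finally, for $p_k=2k/(n(n+1))$ we have $P_k=k(k+1)/(n(n+1))$. Hence $h\sim n\ln n$ and $c\sim\frac12n^2\ln n$, so $h\sim\sqrt{2c\ln n}$. ∎
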